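# Friend-of-Friend Recommendations in Sparse Random Networks – How Many Can Stay Private?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy rules out accurate social recommendations for users with few friends. We ask what changes when the attacker knows only the general statistics of the network, but sees the recommendations made to everyone.

We study sparse random graphs with independent edges, in which expected degrees are at most $d\to\infty$ and any given pair of users is unlikely to have a common friend. For block models with asymptotically equal expected degrees and $o(n)$ blocks, including $G(n,d/n)$ with $1\ll d\ll\sqrt n$, we find a sharp threshold at $d^2/4$ friend-of-friend recommendations per user. Up to the threshold, a simple algorithm serves almost every user, and any attacker who lists $O(nd)$ pairs finds a vanishing fraction of the edges. Beyond it, every algorithm that serves almost every user and makes $O(nd^2)$ recommendations in all exposes a constant fraction of the edges. One computationally unbounded attack does this for all algorithms, including those that plant false recommendations. For unequal degrees, we show that algorithms of the same simple form match every edge-hiding algorithm user by user, in expectation and up to a total of $o(nd^2)$ recommendations.

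## 1. INTRODUCTION

A social network that suggests a friend of a friend discloses that two edges exist, without saying which two. Machanavajjhala, Korolova and Das Sarma [15] showed that this is already too much for differential privacy. Under their axioms, an $\epsilon$-differentially private recommendation based on common neighbors can have constant accuracy only for users with $\Omega(\log n/\epsilon)$ friends.

Differential privacy guards against an attacker who knows every edge but one. The last question in [15] is whether the trade-off persists under weaker notions, such as $k$-anonymity or an attacker who knows just the general statistics of the graph.

We answer this question for the common neighbors utility in sparse block models. For one recommendation per user the trade-off disappears. It returns when users receive a quarter of their friends of friends, and it then takes a stronger form: an attacker with no prior knowledge of any edge reconstructs a constant fraction of the network.

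The reason is that an edge $vw$ can be put to two uses. It can introduce $v$ to the friends of $w$, and it can introduce $w$ to the friends of $v$. The first use reveals that $v$ belongs to somebody's circle of friends, but not whose. When many edges are used both ways, the names of the circles' owners have to be consistent with each other, and this determines them. An algorithm that hides edges must therefore choose a direction for almost every edge. A recommendation needs two edges to point the right way, which is the source of the constant $1/4$.

**Our Contributions.** The graph has $n$ nodes, independent edges, and expected degrees at most $d$. Sparse models and block models are defined in Section 3. A recommendation is *correct* if it names a friend of a friend.

- In every sparse model, an attacker who sees $O(nd^2)$ recommendations can list $O(nd)$ pairs that include almost all edges used heavily in both directions. If nearly all recommendations are correct, the list has few false entries. The attacker need not know the algorithm. (Section 4)
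- It follows that giving almost every user $(1/4+\gamma)d^2$ correct recommendations, within the same budget, exposes $\Omega(nd)$ edges. If a random coalition of about $n/d$ users also shares its friend lists, and $d$ is at most a small power of $n$, then $\gamma d^2$ per user suffice and the attack takes polynomial time. (Section 5)
- We give an algorithm that hides edges in every block model with $o(n)$ blocks and vanishing edge probabilities, even from coalitions of $o(n/d)$ users. Its top recommendation has accuracy at least $1/4-o(1)$ for every user of every graph, whatever the user's degree. In regular sparse models it gives almost every user $(1/4-o(1))d^2$ correct recommendations. (Section 6)
- In sparse block models with $o(n)$ blocks, regular or not, we show that choosing directions obliviously is as good as any other way of hiding edges. (Section 6)

The attack behind the threshold uses exhaustive search. The privacy notion is much weaker than differential privacy, which strengthens the negative results and limits the positive ones.

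## 2. RELATED WORK

Privacy against attackers with limited knowledge is studied in [11, 14], and $k$-anonymity in [20]. Cormode et al. [5] publish a bipartite graph while concealing the identities of nodes within groups. Our algorithm uses their idea, in a form that lets every node appear by name as a recipient and anonymously as an intermediary. Within differential privacy, Ghazi et al. [9] answer many counting queries with relative error and polylogarithmic additive error. That does not help when utilities are as small as they are here.

Reconstruction as a test of privacy is due to Dinur and Nissim [6], whose attacker chooses the queries. The attacks on social networks in [3, 13, 17] use controlled accounts or an auxiliary graph, and the attack on recommender systems in [4] uses auxiliary information about the victim. Our coalition attack is in the spirit of [13, 17]. Erdős, Gemulla and Terzi [7] give heuristics for recovering a graph from its common neighbor counts, and Hoskins et al. [10] recover graphs from random walk similarities. In those two works the released data are not chosen to defeat the attack. Here the algorithm may inspect the whole graph, omit most of the true pairs, and add false ones.

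Recovering a graph from its exact square is NP-hard [16], and square roots of girth at least six are unique up to isomorphism [1]. Aigner and Triesch [2] study recovery from unlabeled neighborhoods. Our attack relies on the robust asymmetry of random graphs [12, 18], which also underlies graph matching [19, 21], and we prove a version of it for relations. We know of no earlier reconstruction threshold that holds against all recommendation algorithms.

## 3. MODEL

### 3.1 Networks and Recommendations

Let $G=(V,E)$ have $n$ nodes. Each pair $vw$ is an edge independently with probability $p_{vw}\le p$, and $\sum_w p_{vw}\le d$ for all $v$. Asymptotics are as $n\to\infty$, and "with high probability" (whp) means with probability $1-o(1)$. Fix a constant $c\in(0,1]$.

DEFINITION 1. *The model is* sparse *if $d\to\infty$, $dp\to0$ and $p\le n^{-c}$. It is* regular *if every expected degree is $(1-o(1))d$. It is a* block model *if $V$ is partitioned into blocks and $p_{vw}$ depends only on the blocks of $v$ and $w$.*

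The graph $G(n,d/n)$ with $1\ll d\ll\sqrt n$ has all three properties. We allow any $o(n)$ blocks, so blocks can encode communities, discretized locations and expected degrees.

A *wedge* is an ordered triple $(v,w,z)$ with $v\ne z$ and $v,z\in N(w)$. We call $w$ a *center* of the ordered pair $(v,z)$. The common neighbors utility of a pair is its number of centers.

A recommendation algorithm is any randomized map from $G$ to a set $H$ of ordered pairs of distinct nodes, where $(v,z)\in H$ means that $z$ is recommended to $v$. A pair is *correct* if it has a center. We write $s_v$ for the number of correct recommendations made to $v$.

As in [15], the accuracy of a recommendation is its expected utility divided by the best utility available to that user. A recommendation of accuracy $a$ is correct with probability at least $a$. The expected number of correct pairs in $G$ is at most $nd^2$, so we express constant accuracy as a *budget* $|H|\le Cnd^2$, for an arbitrary constant $C\ge1$.

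### 3.2 Privacy Definition

The attacker sees $H$ and outputs a list $L$ of suspected edges.

DEFINITION 2. *An algorithm is* edge-hiding *if $\mathbb E|L\cap E|=o(nd)$ for every attacker with $|L|=O(nd)$. The attacker may know the model and the algorithm, and has unlimited time.*

We also consider attackers who know all edges incident to a *coalition* $Q\subseteq V$, chosen independently of the graph and of the algorithm's coins.

### 3.3 Problem Statement

In a regular sparse model a typical user has $(1+o(1))d^2$ friends of friends. An algorithm *delivers* $x$ if whp all but $o(n)$ users have $s_v\ge(x-o(1))d^2$. We seek the largest $x$ delivered by an edge-hiding algorithm with budget $O(nd^2)$.

## 4. GENERIC RECONSTRUCTION BOUNDS

The attacker can add the reverse of every pair to $H$. This at most doubles the size of $H$ and its number of incorrect pairs, and it decreases no $s_v$. In analyzing attacks we therefore assume that $H$ is symmetric.

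An *arc* is an ordered pair of adjacent nodes. A wedge $(v,w,z)$ lies *on* the arc $(v,w)$, and is *over $H$* if $(v,z)\in H$.

DEFINITION 3. *An arc is $\eta$-*busy *if at least $\eta d$ wedges over $H$ lie on it. An edge is $\eta$-*two-way *if both of its arcs are $\eta$-busy. The set of these edges is $W_\eta(G,H)$.*

### 4.1 Properties of Sparse Networks

A relation on $V$ has *degree* at most $K$ if each node is related to at most $K$ nodes in each direction. For $\xi\in(0,1)$ put $\beta=1/\lceil24/(c\xi)\rceil$ and $K=4/\beta$.

DEFINITION 4. *A graph on $V$ is $\xi$-*generic *if the following hold.*

*(G1) Degrees are at most $2d$, and two distinct nodes have at most $\beta^2d/8$ common neighbors.*

*(G2) For every $S\subseteq V$ with $|S|\le2d$, writing $t_u=|N(u)\cap S|$,*
$$\sum_{u:\ t_u<\beta d}t_u(t_u-1)\le\xi d^2 .$$

*(G3) For all relations $R_1,R_2$ of degree at most $K^2$, at most $\xi nd/K$ arcs are* exceptional. *An arc $(a,b)$ is exceptional if some arc $(a',b')\ne(a,b)$ satisfies $aR_1a'$ and $bR_2b'$.*

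Property (G2) says that a small set contains many correct pairs only if it contains large parts of neighborhoods. Property (G3) says that the graph has no approximate symmetry, even if the two ends of an arc may be moved by different rules.

The *core* $G^\circ$ is obtained from $G$ by deleting every edge at a node of degree more than $D=d+d^{2/3}$.

LEMMA 1. *In a sparse model, $G^\circ$ is whp $\xi$-generic for every fixed $\xi$. The expected number of wedges of $G$ missing from $G^\circ$ is $o(nd^2)$.*

The proof is in Appendix A.

### 4.2 General Attack

The attacker searches for generic graphs that explain $H$. Two such graphs must contain roughly the same circles of friends, by (G2), but might assign them to different owners. Suppose that $vw$ is two-way in the first graph, and that the second gives the circles of $w$ and $v$ to $u$ and $u'$. Then the second graph contains the arcs $(v,u)$ and $(u',w)$, and the renaming carries one to the other. By (G3) they are almost always the same arc, so $u=w$.

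LEMMA 2. *Let $G,G'$ be $\xi$-generic and $0<\eta\le1$. If at most $\xi nd^2$ pairs of $H$ are incorrect in $G'$, then*
$$|W_\eta(G,H)\setminus W_{\eta/2}(G',H)|\le7\xi nd/\eta .$$

False recommendations destroy uniqueness, since the algorithm can mix in the recommendations of an unrelated graph. The next lemma shows that no choice of false recommendations creates more than a constant number of different explanations.

LEMMA 3. *Let $0<\eta\le1$, $M=\lceil32C^2/\eta^4\rceil$, $\xi=\eta^2/(16M^3)$ and $|H|\le Cnd^2$. There are no $\xi$-generic graphs $G_1,\dots,G_M$ with pairwise disjoint sets $F_i\subseteq W_\eta(G_i,H)$, each of size at least $\eta nd$.*

THEOREM 1. *Fix $\eta\in(0,1]$ and $C\ge1$. There are two attackers, depending only on $n,d,c,\eta,C$, such that in every sparse model the following hold whp, simultaneously for all symmetric $H$.*

*(a) If $H$ has at most $\eta^2nd^2/56$ incorrect pairs, the first attacker's list contains all but $\eta nd$ edges of $W_\eta(G,H)$, and at most $\eta nd$ non-edges.*

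*(b) If $|H|\le Cnd^2$, the second attacker's list contains all but $\eta nd$ edges of $W_\eta(G,H)$. This list always has size $O(C^2\eta^{-4}nd)$.*

The proofs are in Appendix B. Since the theorem holds for all $H$ at once, it covers algorithms designed with the attack in mind.

## 5. BOUNDS ON THE NUMBER OF RECOMMENDATIONS

Proofs for this section are in Appendix C.

### 5.1 Attackers Who Know No Edges

If few edges are two-way, almost every edge is used in at most one direction. Given an orientation of a graph, let $\mathrm{in}(w)$ be the in-degree of $w$, and let
$$\mathrm{reach}(v)=\sum_{w:\ v\to w}\mathrm{in}(w).$$
This bounds the number of wedges $(v,w,z)$ whose two edges both point to $w$. Write $x_+=\max(x,0)$.

LEMMA 4. *For every symmetric $H$ and $\eta>0$, the core has an orientation with*
$$\sum_v(s_v-\mathrm{reach}(v))_+\le4\eta nd^2+8d\,|W_\eta(G^\circ,H)|+\omega,$$
*where $\omega$ is the number of wedges of $G$ missing from $G^\circ$.*

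No orientation serves everyone well. If the largest in-degree is $\alpha D$, a node that attains it has reach at most $(1-\alpha)D\cdot\alpha D\le D^2/4$. We need a version of this that tolerates exceptional users.

LEMMA 5. *For every $\lambda>0$ and every oriented graph on $n$ nodes with degrees at most $D$,*
$$\sum_v\Big(\big(\tfrac14+\tfrac2\lambda\big)D^2-\mathrm{reach}(v)\Big)_+\ge\frac{e^{-\lambda}}{\lambda}\,nD^2 .$$

THEOREM 2. *Fix $\gamma\in(0,3/4]$ and $C\ge1$. There are $\delta>0$ and an attacker such that in every sparse model the following holds whp, for all $H$ with $|H|\le Cnd^2$. If at least $(1-\delta)n$ users have $s_v\ge(1/4+\gamma)d^2$, then*
$$|L|\le nd/\delta\qquad\text{and}\qquad|L\cap E|\ge\delta nd .$$
*If $H$ also has only $o(nd^2)$ incorrect pairs, then for every fixed $\theta<1$ there is an attacker with $|L\cap E|\ge\delta nd$ and $|L\cap E|\ge\theta|L|$.*

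### 5.2 Attackers with a Coalition

A random coalition of about $n/d$ users has two members in a constant fraction of all circles. It can name the owners of those circles directly, and the threshold drops to zero.

THEOREM 3. *Fix $A,\gamma>0$ and $C\ge1$, and consider a sparse model with $d\le n^{c/10}$. Let $Q$ contain each node independently with probability $A/d$. There is a polynomial-time attacker such that whp, for every $H$ with at most $Cnd^2$ pairs of which at least $\gamma nd^2$ are correct,*
$$\mathbb E_Q|L|=O(nd)\qquad\text{and}\qquad\mathbb E_Q|L\cap E|=\Omega(nd).$$

## 6. PRIVACY-PRESERVING ALGORITHMS

DEFINITION 5. *A* one-way scheme *for a block model chooses, independently of $G$, a partition of the blocks into* classes *and a set of arrows between classes, with no loops and no opposite arrows. It forms the sets*
$$S_w=\{v\in N(w):\ \text{the class of }v\text{ points to the class of }w\}.$$
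*The* score *of a pair $(v,z)$ of distinct nodes is the number of sets $S_w$ containing both. The scheme recommends the pairs of positive score.*

Every such recommendation is correct. A user's existing friends can be filtered out on the user's own device.

DEFINITION 6. *For odd $m\ge3$, the* cyclic scheme *gives every node an independent uniform color in $\mathbb Z_m$. A class consists of the nodes of one block and one color. Color $i$ points to color $j$ if $j-i\in\{1,\dots,(m-1)/2\}$.*

The cyclic scheme can be run without knowing the blocks or the edge probabilities.

THEOREM 4. *(a) In any block model, consider a one-way scheme with at most $q$ classes. An attacker who sees the classes, the arrows, all scores and all edges at a coalition $Q$, and who lists at most $\ell$ pairs, has*
$$\mathbb E|L\cap E|\le d|Q|+\sqrt{\ell\,(ndp+dq+d^2|Q|)} .$$
*So the scheme is edge-hiding if $p\to0$ and $q=o(n)$, even against coalitions of size $o(n/d)$.*

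*(b) On every graph, for every user with a friend of a friend, the highest-scoring candidate under the cyclic scheme has accuracy at least $\frac14(1-\frac1m)^2$.*

*(c) In a regular sparse model, the cyclic scheme with $m\to\infty$ delivers $1/4$.*

Parts (a) and (b) show that the logarithmic degree requirement of [15] does not extend to this attacker. The guarantee is of the $k$-anonymity type. An attacker without a coalition may learn how many friends $v$ has in a class that $v$ points to, but finds all members of that class equally likely to be those friends.

With $b=o(n)$ blocks we can let $m\to\infty$ so slowly that $bm=o(n)$. Theorems 2 and 4 then solve the problem of Section 3.3.

COROLLARY 1. *In a regular sparse block model with $o(n)$ blocks, an edge-hiding algorithm with budget $O(nd^2)$ that delivers $x$ exists if and only if $x\le1/4$.*

When degrees are unequal, or some users matter more than others, other arrows may do better. The next theorem shows that the search can be confined to one-way schemes.

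THEOREM 5. *In a sparse block model with $o(n)$ blocks, take any edge-hiding algorithm with budget $O(nd^2)$. There is an edge-hiding one-way scheme whose numbers $s'_v$ of correct recommendations satisfy*
$$\sum_v(\mathbb Es_v-\mathbb Es'_v)_+=o(nd^2).$$

Theorems 4 and 5 are proved in Appendix D.

## 7. EXTENSIONS AND FUTURE WORK

We do not know whether an efficient attacker can reach the threshold $1/4$. Naming the owners of circles resembles graph matching, and computationally bounded attackers may allow a larger constant.

Our attacks assume $dp\to0$, so most correct pairs have a single center. In strongly clustered networks a recommendation has many explanations, and the threshold remains to be found. The same is true of utilities in which longer paths matter, and of attackers who see the recommendations of only some users.

# APPENDIX

## A. PROOFS FOR SPARSE NETWORKS

We use two standard facts. A sum of independent indicators with mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. Finner's inequality [8] says that if nonnegative functions $f_u$ depend on independent variables, and each variable affects at most two of them, then $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^2)^{1/2}$.

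**Proof of Lemma 1**

PROOF. *Missing wedges.* The expected number of wedges is at most $nd^2$. Given that a wedge is present, Chebyshev's inequality shows that each of its nodes has degree above $D$ with probability $O(d^{-1/3})$. This proves the second statement.

*(G1).* The core has degrees at most $D\le2d$. Two nodes have at most $dp$ common neighbors in expectation. They have more than $\beta^2d/8$ with probability $O(p)^{\beta^2d/8}=o(n^{-2})$.

*(G2).* We first prove the property for $G$. Fix $S$, and let $\mu_u=\mathbb Et_u$. Then $\mu_u\le2dp$ and $\sum_u\mu_u\le2d^2$. Put
$$X_u=t_u(t_u-1)\mathbf 1[t_u<\beta d],\qquad s=\frac{c\ln n}{2\beta d},\qquad B=1+\frac{n^{c/2}}{\beta d}.$$
For $2\le t<\beta d$, convexity gives $e^{st}\le1+tn^{c/2}/(\beta d)\le tB$. Hence $\Pr[t_u=t]\,e^{st^2}\le(e\mu_uB)^t$. Moreover $\mu_uB\le2dp+2n^{-c/2}/\beta=o(1)$. Using $e^y\le1+ye^y$,
$$\mathbb Ee^{sX_u}\le1+s\sum_{t\ge2}t^2(e\mu_uB)^t\le1+O(s\mu_u^2B^2).$$
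Also
$$\sum_u\mu_u^2B^2\le4d^3pB^2\le8d^3p+8d/\beta^2=o(d^2).$$
Each edge affects at most two of the $X_u$. Finner's inequality gives $\mathbb E\exp(\frac s2\sum_uX_u)\le\exp(s\cdot o(d^2))$. So for large $n$,
$$\Pr\Big[\sum_uX_u>\xi d^2\Big]\le e^{-s\xi d^2/4}=n^{-c\xi d/(8\beta)}\le n^{-3d}.$$
There are at most $(n+1)^{2d}$ sets $S$, so $G$ satisfies (G2) whp. For the core, apply this to $S$ with its nodes of degree above $D$ removed. Each $t_u$ of the core is either zero or equal to the corresponding number for that set in $G$.

*(G3).* It suffices to treat $G$, because deleting edges creates no exceptional arcs. Fix $R_1,R_2$. Say that two distinct unordered pairs *conflict* if they can be written as $ab$ and $a'b'$ with $aR_1a'$ and $bR_2b'$. Each pair conflicts with at most $4K^4$ others. The expected number of conflicts between edges of $G$ is therefore $\mu\le2K^4ndp$.

At most $K^2n$ arcs $(a,b)$ satisfy $aR_1b$. For any other exceptional arc we have $(a',b')\neq(b,a)$, so its edge conflicts with another edge of $G$. Suppose that more than $\xi nd/K$ arcs are exceptional. For large $d$, at least $\xi nd/(4K)$ edges are then in conflicts. A maximal family of disjoint conflicts between edges has at least $k=\lceil\xi nd/(32K^5)\rceil$ members.

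Disjoint conflicts are present independently, so this happens with probability at most $\mu^k/k!\le O(p)^k\le n^{-ck/2}$. There are at most $(n+1)^{2K^2n}$ pairs of relations, and $k/n\to\infty$. A union bound finishes the proof. □

## B. PROOFS FOR THE GENERAL ATTACK

For $\xi$-generic graphs $G,G'$, define the relation $R=R(G,G')$ by
$$wRu\iff|N_G(w)\cap N_{G'}(u)|\ge\beta d .$$

CLAIM 1. *(i) $R$ has degree at most $K$. If $G=G'$, then $wRu$ implies $w=u$.*

*(ii) There are at most $\xi nd^2$ quadruples $(v,z,w,u)$ in which $w$ is a center of $(v,z)$ in $G$, $u$ is a center of $(v,z)$ in $G'$, and $wRu$ fails.*

*(iii) At most $\xi nd^2$ wedges of $G$ have a pair with more than one center in $G$.*

PROOF. (i) Suppose that $w$ is related to $K$ nodes. By (G1) for $G'$, their neighborhoods cover at least $K\beta d-\binom K2\beta^2d/8\ge3d$ nodes of $N_G(w)$, which is impossible. The other direction is symmetric. The second statement follows from (G1).

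(ii) For each $w$, apply (G2) in $G'$ to $S=N_G(w)$.

(iii) Apply (i) and (ii) with $G'=G$. □

**Proof of Lemma 2**

PROOF. Call a wedge $(v,w,z)$ of $G$ over $H$ *linked* if $(v,z)$ has a center $u$ in $G'$ with $wRu$. By the hypothesis and Claim 1(iii), at most $2\xi nd^2$ wedges over $H$ have a pair with no center in $G'$. By Claim 1(ii), at most $\xi nd^2$ others are unlinked. Discard every edge that has an arc with more than $\eta d/2$ unlinked wedges over $H$. This discards at most $6\xi nd/\eta$ edges.

Apply (G3) in $G'$ with $R_1=R$ and $R_2=R^{-1}$. For each exceptional arc $(v,u)$, discard all edges $vw$ with $wRu$. This discards at most $\xi nd$ more edges.

Let $vw\in W_\eta(G,H)$ be a remaining edge. The arc $(w,v)$ carries a linked wedge, so $G'$ has an arc $(u',w)$ with $vRu'$. Take any linked wedge $(v,w,z)$, with its center $u$ in $G'$. The arcs $(v,u)$ and $(u',w)$ of $G'$ satisfy $vR_1u'$ and $uR_2w$. Since $(v,u)$ is not exceptional, they coincide, and $u=w$.

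So every linked wedge on $(v,w)$ is a wedge of $G'$, and there are at least $\eta d/2$ of them. The same holds for $(w,v)$. Hence $vw\in W_{\eta/2}(G',H)$. □

**Proof of Lemma 3**

PROOF. Suppose that such graphs and sets exist. Write $R_{ij}=R(G_i,G_j)$ and $\kappa=\eta^2/(8C)$.

*Step 1: few wedges over $H$ are bad.* Call a pair *clean* if, for all $i$ and $j$, each of its centers $w$ in $G_i$ and each of its centers $u$ in $G_j$ satisfy $wR_{ij}u$. The case $i=j$ is included, so a clean pair has at most one center in each graph. By Claim 1(ii), at most $M^2\xi nd^2$ pairs are not clean. By Claim 1(iii), the $M$ graphs together have at most $2M^3\xi nd^2$ wedges whose pair is not clean.

Call a wedge of $G_i$ over $H$ *good* if its pair is clean and has a center in at least $\kappa M$ of the graphs, and *bad* otherwise. Summed over all the graphs, the number of bad wedges is at most
$$2M^3\xi nd^2+\kappa M\cdot Cnd^2\le\eta^2Mnd^2/4 .$$
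So at most $\eta Mnd/2$ busy arcs, over all the graphs, carry fewer than $\eta d/2$ good wedges. Since $\sum_i|F_i|\ge\eta Mnd$, there are at least $\eta Mnd$ triples $(i,v,w)$ such that $vw\in F_i$ and both $(v,w)$ and $(w,v)$ carry at least $\eta d/2$ good wedges of $G_i$.

*Step 2: many collisions.* A *record* is a tuple $(i,w,v,z,j)$ such that

- $vw\in F_i$ and $(v,w,z)$ is a good wedge of $G_i$;
- $G_j$ has an arc $(w,u)$ with $vR_{ij}u$.

Take a triple $(i,v,w)$ from Step 1. There are at least $\eta d/2$ choices of $z$. Any one good wedge on $(w,v)$ supplies at least $\kappa M$ choices of $j$. So the number of records is at least
$$\eta Mnd\cdot\frac{\eta d}2\cdot\kappa M=\frac{\eta^4M^2}{16C}\,nd^2\ge2CMnd^2 .$$
The triple $(v,z,j)$ takes at most $CMnd^2$ values. Hence at least $nd^2$ records share their triple $(v,z,j)$ with another record.

*Step 3: collisions are rare.* Let $(i,w,v,z,j)$ and $(i',w',v,z,j)$ be distinct records, with arcs $(w,u)$ and $(w',u')$ of $G_j$ as in the definition. The pair $(v,z)$ is clean, so $i\ne i'$ and $wR_{ii'}w'$. The sets $F_i$ and $F_{i'}$ are disjoint, so $w\ne w'$. Finally, $uR_{ji}v$ and $vR_{i'j}u'$.

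Thus $(w,u)$ is exceptional in $G_j$, where $R_1=R_{ii'}$ and $R_2$ is $R_{ji}$ followed by $R_{i'j}$. Both relations have degree at most $K^2$. For each $(i,i',j)$, property (G3) leaves at most $\xi nd/K$ choices of $(w,u)$. There are then at most $K$ choices of $v$ and $2d$ choices of $z$. So at most $2M^3\xi nd^2<nd^2$ records share their triple. This contradicts Step 2. □

**Proof of Theorem 1**

PROOF. By Lemma 1 and Markov's inequality, whp $G^\circ$ is $\xi$-generic for the constants $\xi$ used below, and misses $o(nd^2)$ wedges of $G$. This event does not involve $H$. An edge of $W_\eta(G,H)\setminus W_{\eta/2}(G^\circ,H)$ has an arc that lost at least $\eta d/2$ wedges. So there are $o(nd)$ such edges.

(a) Let $\xi=\eta^2/28$. The attacker finds any $\xi$-generic $G'$ in which at most $\xi nd^2$ pairs of $H$ are incorrect, and outputs $L=W_{\eta/4}(G',H)$. Such a graph exists, since $G^\circ$ is one. By Lemma 2, $L$ misses at most $14\xi nd/\eta=\eta nd/2$ edges of $W_{\eta/2}(G^\circ,H)$. By Lemma 2 with the graphs exchanged, all but $28\xi nd/\eta=\eta nd$ members of $L$ are edges of $G^\circ$.

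(b) Take $M$ and $\xi$ from Lemma 3 with $\eta/2$ in place of $\eta$. The attacker starts with $L=\emptyset$. While some $\xi$-generic $G'$ has $|W_{\eta/2}(G',H)\setminus L|\ge\eta nd/2$, it adds those edges to $L$. By Lemma 3 it stops after fewer than $M$ rounds, and each round adds at most $nd$ pairs. The stopping condition, applied to $G'=G^\circ$, gives the claim. □

## C. PROOFS FOR THE NUMBER OF RECOMMENDATIONS

**Proof of Lemma 4**

PROOF. If exactly one arc $(v,w)$ of an edge is $\eta$-busy in $G^\circ$, orient the edge from $v$ to $w$. Orient the other edges arbitrarily.

Consider the wedges $(v,w,z)$ of $G^\circ$ over $H$ in which $vw$ does not point to $w$. For such a wedge, either $(v,w)$ is not busy or $vw$ is two-way. There are at most $2nd$ arcs, so these wedges number at most $2\eta nd^2+4d|W_\eta(G^\circ,H)|$. Since $H$ is symmetric, the same bound holds for the wedges in which $zw$ does not point to $w$.

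Choose one wedge of $G$ for each correct recommendation $(v,z)$. It is missing from $G^\circ$, or is one of the wedges just counted, or has both edges pointing to its center. For each $v$ there are at most $\mathrm{reach}(v)$ wedges of the last kind. □

**Proof of Lemma 5**

PROOF. Let $\alpha_v=\mathrm{in}(v)/D$ and $y_v=e^{\lambda\alpha_v}\in[1,e^\lambda]$. The out-degree of $v$ is at most $(1-\alpha_v)D$, so
$$\mathrm{reach}(v)\le D^2\alpha_v(1-\alpha_v)+D\sum_{w:\ v\to w}(\alpha_w-\alpha_v)_+ .$$
Since $x_+\le e^{\lambda x}/\lambda$, we have $y_v(\alpha_w-\alpha_v)_+\le y_w/\lambda$. Each $w$ has at most $D$ in-neighbors, so
$$\sum_vy_v\,\mathrm{reach}(v)\le\big(\tfrac14+\tfrac1\lambda\big)D^2\sum_vy_v .$$
Put $g_v=(\frac14+\frac2\lambda)D^2-\mathrm{reach}(v)$. Then $e^\lambda\sum_v(g_v)_+\ge\sum_vy_vg_v\ge nD^2/\lambda$. □

**Proof of Theorem 2**

PROOF. Symmetrize $H$. Let $\lambda=4/\gamma$ and $\sigma=e^{-\lambda}/\lambda$, and take constants $\eta,\delta\le\sigma/32$. Orient the core by Lemma 4. For large $n$ we have $(\frac14+\frac\gamma2)D^2\le(\frac14+\gamma)d^2$. So Lemmas 5, 4 and 1 give, whp,
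$$\sigma nd^2\le\sum_v\Big(\big(\tfrac14+\gamma\big)d^2-\mathrm{reach}(v)\Big)_+\le(\delta+4\eta+o(1))nd^2+8d\,|W_\eta(G^\circ,H)| .$$
Hence $|W_\eta(G,H)|\ge|W_\eta(G^\circ,H)|\ge\sigma nd/10$. A list that misses at most $\eta nd$ of these edges contains at least $\sigma nd/16$ edges.

For the first statement, use Theorem 1(b) with $\eta=\sigma/32$ and budget $2C$, and choose $\delta$ small enough for the size bound. For the second, use Theorem 1(a) with $\eta=(1-\theta)\sigma/32$, where we may assume $\theta>0$. □

**Proof of Theorem 3**

PROOF. Symmetrize $H$, and let $H(v)$ be the set of nodes recommended to $v$. Let $U$ be the set of nodes of degree at most $2d$. The attacker knows $Q\cap U$. It lists $vw$ whenever $v\neq w$, $|H(v)|\le d^3$, and $w$ is adjacent to two members of $Q\cap U\cap H(v)$.

*Edges found.* Whp the core has at least $(\gamma-o(1))nd^2$ wedges over $H$. Arcs that are not $(\gamma/4)$-busy carry at most $\gamma nd^2/2$ of them, so at least $\gamma nd/5$ arcs of the core are busy. Only $O(n/d)$ nodes have $|H(v)|>d^3$, and only $O(n)$ arcs of the core start at them. For any other busy arc $(v,w)$, the set $N(w)\cap U\cap H(v)$ has at least $\gamma d/4$ members. Two of them lie in $Q$ with probability $\Omega(1)$.

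*List size.* Let $a=4/c$. Whp every set of $k\le n^{c/2}$ nodes spans at most $ak$ edges, because the failure probability for a given $k$ is at most $n^k(ekp/a)^{ak}\le n^{-k}$.

Fix $v$ with $|H(v)|\le d^3$. Put $S=H(v)\cap U$, $h_w=|N(w)\cap S|$ and $V_t=\{w:h_w\ge t\}$. Then $\sum_{t\ge1}|V_t|\le2d|S|$, and $|S\cup V_1|\le3d^4\le n^{c/2}$. The set $S\cup V_t$ spans at least $t|V_t|/2$ edges. So $t|V_t|/2\le a(|S|+|V_t|)$, which gives $|V_t|\le4a|S|/t$ for $t\ge4a$. Therefore
$$\sum_w\min(h_w,\lfloor2d\rfloor)^2\le\sum_{1\le t\le2d}2t|V_t|\le32ad|S| .$$
The pair $vw$ is listed on account of $v$ with probability at most $\min(1,(Ah_w/d)^2)$. So $v$ contributes $O(|H(v)|/d)$ pairs in expectation, and the total is $O(nd)$. □

## D. PROOFS FOR ONE-WAY SCHEMES

For every $v$, the expected number of wedges $(v,w,z)$ whose pair has a second center is at most
$$\sum_{z\ne v}\Big(\sum_wp_{vw}p_{wz}\Big)^2\le d^2\cdot dp. \qquad(1)$$
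In a sparse model this is $o(d^2)$, so we may count wedges in place of distinct recommendations.

**Proof of Theorem 4**

PROOF. (a) Condition on the classes, the arrows and the edges at $Q$. Split the classes into *cells* by making each node of $Q\cup N(Q)$ a singleton. The expected number of cells outside $Q$ is at most $q+d|Q|$. Reveal, for each cell $X$, the multiset $\{S_w:w\in X\}$. This determines all scores.

There are no loops or opposite arrows, so different sets $S_w$ depend on disjoint sets of pairs and are independent. Within a cell they are identically distributed. Given the multisets, they are therefore assigned to the nodes of each cell in uniformly random order.

Let $v,w\notin Q$, and let $\pi_{vw}$ be the posterior probability that $vw\in E$. If there is no arrow between their classes, then $\pi_{vw}=p_{vw}$. If the class of $v$ points to that of $w$, and $w$ lies in the cell $X$, then $\pi_{vw}$ is the fraction of the sets of $X$ that contain $v$. The number of those sets is binomial with parameters $|X|$ and $p_{vw}$, so
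$$\mathbb E\pi_{vw}^2\le p_{vw}^2+p_{vw}/|X| .$$
The second terms add up to at most $d$ per cell. Summing over pairs outside $Q$ gives $\mathbb E\sum\pi_{vw}^2\le ndp+d(q+d|Q|)$. By Cauchy–Schwarz, the expected number of listed edges outside $Q$ is at most $(\ell\,\mathbb E\sum\pi_{vw}^2)^{1/2}$. At most $d|Q|$ edges touch $Q$ in expectation.

(b) Each center of a pair contributes to its score with probability $((m-1)/2m)^2$. The utility of the highest-scoring candidate is at least its score, which is at least the score of the candidate of highest utility. Take expectations.

(c) Fix $v$ and $\sigma\in(0,1/4)$. Given the color of $v$, the number of $w$ with $v\in S_w$ is a sum of independent indicators with mean $(\frac12-o(1))d$. Given the colors of $v$ and $w$ and the event $v\in S_w$, the same is true of $|S_w\setminus\{v\}|$.

By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ the node $v$ lies in at least $(\frac12-\sigma)d$ sets that each have at least $(\frac12-\sigma)d$ other members. By (1), $s_v\ge(\frac14-\sigma)d^2$ with probability $1-o(1)$, uniformly in $v$. Apply Markov's inequality to the number of users for whom this fails, and let $\sigma\to0$ slowly. □

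**Proof of Theorem 5**

PROOF. Let there be $b=o(n)$ blocks, symmetrize $H$, and fix $\eta\in(0,1]$. Since the algorithm is edge-hiding, Theorem 1(b) gives $\mathbb E|W_\eta(G^\circ,H)|\le(\eta+o(1))nd$. Orient the core by Lemma 4. For large $n$,
$$\mathbb E\sum_v(s_v-\mathrm{reach}(v))_+\le13\eta nd^2 .\qquad(2)$$
This orientation depends on $G$. We replace it by one that does not.

*Step 1: conditioning on a profile.* Round $\mathrm{in}(v)$ down to a multiple $a_v$ of $\eta d$, and $\mathrm{reach}(v)$ down to a multiple $r_v$ of $\eta d^2$. The profile $\Pi=(a_v,r_v)_{v\in V}$ has entropy $O(n)$. Let $T_{vw}=\Pr[v\to w\mid\Pi]$. Since out-degrees are at most $2d$,
$$\sum_vT_{vw}\ge a_w,\qquad\sum_wT_{vw}a_w\ge r_v-2\eta d^2 .\qquad(3)$$
Also $T_{vw}+T_{wv}\le p^\Pi_{vw}$, where $p^\Pi_{vw}=\Pr[vw\in E\mid\Pi]$.

The edges are independent, so their mutual informations with $\Pi$ add up to at most the entropy of $\Pi$. The divergence between Bernoulli laws with means $x$ and $y$ is at least $(x-y)^2/(2(x+y))$. Cauchy–Schwarz gives $\mathbb E\sum|p^\Pi_{vw}-p_{vw}|=O(n\sqrt d)$, and hence
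$$\mathbb E\sum_{vw}(T_{vw}+T_{wv}-p_{vw})_+=o(nd).\qquad(4)$$

*Step 2: the scheme.* Group the nodes by their block and their value $(a_v,r_v)$. There are $O(b)$ groups. Replace $T$ by its average over all permutations of $V$ that preserve the groups. This preserves (3), and it preserves (4) by convexity. Let $\tau_{vw}=T_{vw}/(T_{vw}+T_{wv})$, with $0/0=1/2$. This number depends only on the two groups, and equals $1/2$ within a group.

Give the nodes independent uniform colors in $\mathbb Z_m$, for a fixed odd $m\ge\max(3,1/\eta)$. A class consists of one group and one color. Within a group use the cyclic rule. For each unordered pair of distinct groups $X,Y$, fix $\lfloor\tau_{XY}m\rfloor$ residues. Point from $X$ to $Y$ when the two colors add up to one of these residues, and from $Y$ to $X$ otherwise.

The scheme draws $\Pi$ by running the given algorithm on a fresh sample from the model. It is therefore independent of the real graph.

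*Step 3: comparison.* Given $\Pi$ and the color of $w$, the other nodes $v$ join $S_w$ independently, each with probability at least
$$T'_{vw}=\min\big(T_{vw},\,(\tau_{vw}-\eta)_+\,p_{vw}\big).$$
Let $\Delta_{vw}=T_{vw}-T'_{vw}\ge0$ and $\Delta_w=\sum_v\Delta_{vw}$. By (4), $\mathbb E\sum_w\Delta_w\le(\eta+o(1))nd$. By (3), given $\Pi$, the expected number of wedges $(v,w,z)$ with $v,z\in S_w$ is at least
$$\sum_wT'_{vw}(a_w-\Delta_w-p)\ \ge\ r_v-2\eta d^2-\sum_w\Delta_{vw}a_w-\sum_wT'_{vw}(\Delta_w+p).$$
We have $a_w\le2d$ and $\sum_vT'_{vw}\le d$. So the last two sums, added over $v$, have expectation at most $(3\eta+o(1))nd^2$.

Combine this with (1), (2) and $r_v\ge\mathrm{reach}(v)-\eta d^2$. For large $n$ we get $\sum_v(\mathbb Es_v-\mathbb Es'_v)_+\le20\eta nd^2$. For each fixed $\eta$ there are $O(b)$ classes. Let $\eta\to0$ so slowly that this bound still holds and the number of classes is $o(n)$. The scheme is then edge-hiding by Theorem 4(a). □
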